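# THE RISK OF INSTABILITY, FLOATING BODIES, AND LOW ORDER CONTROLLER DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a controller fails to stabilize a strictly proper, single-input single-output, discrete-time plant of order $n$ whose coefficients have a log-concave distribution. Stability is not a convex property. Nevertheless, we show that a small risk of instability is equivalent to worst-case stability on a floating body of the distribution, up to a loss $\eta$ in the decay rate and factors that do not depend on the dimension. This leads to a design method whose guarantee is relative to all linear time invariant controllers. Suppose that the transfer function is not deterministic, and that some controller achieves decay $e^{-4\eta}$ with risk at most $\varepsilon$, where $0<1600\varepsilon\le\eta\le1$. Then an explicit probabilistically constrained linear program of size $N=O(\eta^{-1}\log(\eta^{-1}\log\varepsilon^{-1}))$ is feasible. Each feasible point gives a controller of order at most $n+N$ with risk of instability $O(N\varepsilon/\eta)$. The program is convex for symmetric distributions and has a convex substitute in general. We also bound the controller order needed to approach the optimal risk. In contrast, zero risk can require arbitrarily high order with only two uncertain parameters.

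**Key words.** probabilistic constraints, floating body, log-concavity, stabilization, risk-adjusted controller, controller order

**AMS subject classifications.** 90C15, 93D09, 93D15, 52A40, 30C15

## 1. Introduction

Risk-adjusted control rests on two expectations: that a design which tolerates a small probability of failure can be computed by convex programming, and that it is much simpler than a worst-case design. Lagoa, Li, and Sznaier [1] gave evidence for both. They proved that the probabilistically constrained linear program (PCLP), in which each linear inequality must hold with a prescribed probability, is convex for symmetric log-concave data and risk levels at most $1/2$. The reason is that such a constraint is equivalent to a worst-case constraint on a floating body. They applied this to sufficient conditions for stability, obtained low order controllers in examples, and asked how large the saving in complexity can be.

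The quantity that one ultimately wants to control is the probability of instability itself. In this paper we show that it too is governed by the floating body, and we use this to prove quantitative forms of both expectations.

**1.1. The risk of instability.** Let $z$ be the delay operator and consider the plant $b(z)/a(z)$, where

$$a(z)=1+a_1z+\dots+a_nz^n,\qquad b(z)=b_1z+\dots+b_nz^n .$$

The vector $v=(a_1,\dots,a_n,b_1,\dots,b_n)$ is random. Throughout, it is assumed to be *log-concave*: it has a log-concave density on some affine subspace $\mathcal A\subseteq\mathbf R^{2n}$. Symmetry is not assumed. We write $V_v(z)=[a(z)\ \ b(z)]$.

A *controller* is a pair $x=[p\ \ q]^T$ of real polynomials with $p(0)=1$. Its transfer function is $q/p$ and its *order* is $\max\{\deg p,\deg q\}$. We also admit controllers of infinite order, for which $p$ and $q$ are real power series converging in a neighborhood of the closed disc under consideration. The closed loop characteristic function is

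$$\chi_v=V_v\,x=ap+bq .$$

It is affine in $v$, and $\chi_v(0)=1$.

DEFINITION 1.1. *The risk of the controller $x$ at radius $\rho>0$ is*

$$\operatorname{Risk}(x,\rho)\doteq\operatorname{Prob}\{\chi_v\text{ has a zero in }|z|\le\rho\}.$$

Thus $\operatorname{Risk}(x,1)$ is the risk of instability, and $\operatorname{Risk}(x,e^\eta)$ is the risk that some closed loop pole has modulus at least $e^{-\eta}$. Rescaling $z$ acts linearly on $v$, so all radii in any statement below may be multiplied by a common factor.

**1.2. Is the risk accessible to convex programming?** Minimizing the risk over all controllers is a nonconvex problem of infinite dimension. We obtain the following results.

1. If $\operatorname{Risk}(x,\rho)\le\varepsilon$, then at radius $\rho e^{-\eta}$, $0<\eta\le1$, the same controller succeeds for *every* plant in the floating body of level $O(\varepsilon/\eta)$. A converse also holds (Theorem 3.1).
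2. For a nondeterministic transfer function and $\varepsilon\le\eta/1600$, an explicit PCLP does one of two things. Either it certifies that every controller has risk greater than $\varepsilon$ at radius $e^{4\eta}$, or it returns a low order controller with risk of instability $O(\varepsilon\eta^{-2}\log(\eta^{-1}\log\varepsilon^{-1}))$ (Theorem 4.2).
3. With a loss $2\eta$ in the decay rate, controllers of order $n+O(\eta^{-1}\log(1/(\eta\delta)))$ match the risk of any controller to within $\delta$ (Theorem 5.1). The loss can be removed for a class of distributions that includes uniform distributions on convex bodies. The order then depends on the shape of the distribution (Corollary 5.2). No such bound holds for zero risk (Theorem 5.3).

The implied constants are absolute. They do not depend on $n$, on the number of uncertain parameters, or on the distribution.

**1.3. Why allow a loss in the decay rate?** Without it, a small risk says nothing even about the nominal plant. Let $0<s<1/6$, put $J(z)=1/z+(1-s)z$, and take $x=[1\ \ 0]^T$, $b(z)=z$, and

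$$a(z)=z^2\big(J^2-\lambda J+9s^2\big),\qquad \lambda\text{ uniform on }[-1,1].$$

For $0<|z|\le1$, the value $J(z)$ is real only if $z$ is real, and then $|J|>1$. For $6s\le|\lambda|\le1$, both roots of $J^2-\lambda J+9s^2$ lie in $[-1,1]$. Hence $\operatorname{Risk}(x,1)\le6s$.

On the other hand, $iJ(i\tau)=1/\tau-(1-s)\tau$ tends to infinity as $\tau\to0^+$ and is at most $5s/2$ at $\tau=1-s/2$. So the nominal plant $\lambda=0$ has a closed loop zero with $|z|<1-s/2$. This example will also show that Theorem 3.1(a) is sharp up to its constant.

**1.4. Previous results.** The convexity theorem in [1] relies on the existence of floating bodies, due to Meyer and Reisner [2]. For zero risk and a convex set of plants, Rantzer and Megretski [3] parameterized all robustly stabilizing controllers by a convex, infinite-dimensional condition; see also [4]. We use their positive real multipliers. Lagoa [5] developed a risk-adjusted version of this parameterization.

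Statistical learning methods [6] compete with a prescribed finite-dimensional family of controllers, and the scenario approach [7] bounds the violation probability of a given convex design. We know of no earlier convex method whose risk of instability is bounded in terms of the smallest risk, possibly positive, attainable with unrestricted order.

Nazarov, Sodin, and Volberg [8] used localization to obtain dimension-free estimates for the zeros of random analytic functions. Their estimates concern fluctuations of the zero counting measure. Theorem 3.1(a) instead gives a zero-free disc for each individual plant in a floating body. Finally, unbounded controller order is a familiar feature of strong and simultaneous stabilization [9], [10]. Theorem 5.3 exhibits it for planar convex families of uniformly bounded shape, where it can be compared with the risk-adjusted order.

**1.5. The sequel.** Section 2 collects the tools. Section 3 relates the risk to the floating body, and section 4 derives the PCLP. Section 5 treats controller complexity, and section 6 lists open questions.

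## 2. Preliminaries: Log-concavity

The letter $C$ denotes absolute constants, not always the same.

**2.1. Log-concave distributions.** Log-concavity is preserved by affine maps and by conditioning on convex sets. On the line, the distribution function and the tail function of a log-concave density are log-concave. We use four further known facts.

(F1) *Grünbaum's inequality* (see [11]). Every closed half-space containing the barycenter of a log-concave distribution has probability at least $1/e$.

(F2) *Borell's lemma* [12]. Let $X$ be an affine function of $v$ with values in a normed space, and let $\theta=\operatorname{Prob}\{\|X\|\le s\}>0$. For $u\ge1$,
$$\operatorname{Prob}\{\|X\|>us\}\le\theta\big((1-\theta)/\theta\big)^{(u+1)/2}.$$
If $\theta\ge3/4$, the right side is at most $e^{-u/2}$. Integration gives (2.1) below, and Chebyshev's inequality gives (2.2) for $0<\varepsilon\le1/2$:

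$$\operatorname{Prob}\{\|X\|>s\}\le\tfrac14\ \Longrightarrow\ \mathrm E\|X\|^2\le9s^2, \tag{2.1}$$

$$\mathrm E\|X\|^2\le\sigma^2\ \Longrightarrow\ \operatorname{Prob}\{\|X\|>4\sigma\log(1/\varepsilon)\}\le\varepsilon. \tag{2.2}$$

(F3) *Negative moments* [8, sections 1–2]. A nonzero real affine function $X$ of $v$ satisfies $\mathrm E|X|^{-1/2}\le c_0(\mathrm E|X|^2)^{-1/4}$, with $c_0$ absolute. Passing to the real or imaginary part and enlarging $c_0$, the same holds for complex $X$.

(F4) *Localization* ([13], in the form of [14]). Let $f_1,f_2$ be bounded upper semicontinuous functions with $\mathrm Ef_1(v)>0$ and $\mathrm Ef_2(v)>0$. Then there is a probability measure $\nu$ with $\int f_1\,d\nu>0$ and $\int f_2\,d\nu>0$ which is a point mass or has a log-affine density on a segment.

To obtain this form from [14], condition on a large ball and maximize $\int f_2\,d\nu$ over the log-concave probability measures on that ball satisfying $\int(f_1-c)\,d\nu\ge0$, for a small $c>0$.

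**2.2. Floating body.** The *depth* of $v_0$ is the infimum of the probabilities of the closed half-spaces containing $v_0$. For $0<t<1/2$, the *floating body* is

$$K_t\doteq\{v_0:\operatorname{depth}(v_0)\ge t\}.$$

It is a compact convex subset of $\mathcal A$, and it is nonempty for $t\le1/e$ by (F1). For symmetric distributions it is the floating body of [1], centered at the nominal plant. We record a standard consequence of (F1).

LEMMA 2.1. *Let $0<t<1/e$, and let $\ell$ be a real affine function which is nonnegative on $K_t$. Then the average of $\ell(v)$ over its lower tail of probability $et$ is nonnegative. In particular, $\operatorname{Prob}\{\ell(v)<0\}\le et$.*

*Proof.* We may assume that $\ell$ is not constant on $\mathcal A$. Choose $c$ with $\operatorname{Prob}\{\ell\le c\}=et$, and let $v_0$ be the barycenter of the distribution conditioned on $\{\ell\le c\}$. By (F1), $v_0\in K_t$. Hence $c\ge\ell(v_0)\ge0$. □

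**2.3. Multipliers.** If $\chi_v$ has no zero in a disc centered at the origin, let $\varphi_v(z)$ be its continuous argument there, with $\varphi_v(0)=0$. The next lemma is the multiplier construction of [3], [4].

LEMMA 2.2. *Let $K$ be compact and convex, and suppose that $\chi_v$ has no zero in $|z|\le\rho$ for any $v\in K$. Then there is a zero-free entire function $m$, with real coefficients and $m(0)=1$, such that $\operatorname{Re}(\chi_v/m)>0$ on $|z|\le\rho$ for all $v\in K$.*

*Proof.* For fixed $z$, the values $\chi_v(z)$, $v\in K$, form a compact convex set that misses $0$. So $\{\varphi_v(z):v\in K\}$ is an interval of length less than $\pi$. Its endpoints are continuous in $z$, and its midpoint changes sign under conjugation.

On $|z|=\rho$, approximate the midpoint uniformly by the imaginary part of a real polynomial $g$ with $g(0)=0$. For a close enough approximation, $|\varphi_v-\operatorname{Im}g|<\pi/2$ on the circle for all $v\in K$. The maximum principle extends this to the disc. Take $m=e^g$. □

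**2.4. Additional notation.** Given $0<\eta\le1$, put $R=e^{2\eta}$. For a scalar or vector function $f=\sum_k f_k(z/R)^k$, let $\|f\|^2\doteq\sum_k|f_k|^2$. This is the mean of $|f|^2$ over $|z|=R$. Let $f^{(N)}$ be the Taylor polynomial of degree $N$. Since $1-e^{-2\eta}\ge\eta/2$, the Cauchy–Schwarz inequality gives, for $|z|\le e^\eta$,

$$|f(z)|\le\sqrt{2/\eta}\,\|f\|,\qquad |f(z)-f^{(N)}(z)|\le\sqrt{2/\eta}\,e^{-\eta N}\|f\|. \tag{2.3}$$

We also use the bounds $1-e^{-\eta}\ge\eta/2$ and $\coth(\eta/2)\le2.2/\eta$.

For $0<\varepsilon\le1/(16e)$, let $N(\eta,\varepsilon)$ be the least positive integer $N$ such that

$$\sqrt{N+1}\;e^{-\eta N}\le\frac{\eta^3}{2400\log(1/\varepsilon)}. \tag{2.4}$$

Then $N(\eta,\varepsilon)\le C\eta^{-1}\log(\eta^{-1}\log\varepsilon^{-1})$. Given $N$, the *grid points* are

$$z_j\doteq e^{\eta+i\pi j/N},\qquad j=0,1,\dots,N.$$

## 3. The risk of instability and the floating body

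We now state the main result. It extends the equivalence of [1, section 4.1], in approximate form, from a single linear inequality to closed loop stability.

THEOREM 3.1. *Let $v$ be log-concave and let $x$ be any controller.*

(a) *Suppose that $\operatorname{Risk}(x,\rho)\le\varepsilon$. If $\chi_{v_0}(z_0)=0$ with $|z_0|<\rho$, then*

$$\operatorname{depth}(v_0)\le16\,\varepsilon\,\frac{\rho+|z_0|}{\rho-|z_0|}.$$

*In particular, if $\eta>0$ and $t>16\varepsilon\coth(\eta/2)$, then $\chi_v$ has no zero in $|z|\le\rho e^{-\eta}$ for any $v\in K_t$.*

(b) *Conversely, let $0<\eta\le1$ and $0<t\le1/(16e)$. If $\chi_v$ has no zero in $|z|\le\rho$ for any $v\in K_t$, then*

$$\operatorname{Risk}(x,\rho e^{-3\eta})\le4\,(N(\eta,t)+1)\,t .$$

For $\rho=1$, part (a) gives $(1-|z_0|)\operatorname{depth}(v_0)\le32\varepsilon$. In section 1.3 we have $\varepsilon=6s$, a nominal plant of depth $1/2$, and $1-|z_0|>s/2$. The product therefore exceeds $\varepsilon/24$, for arbitrarily small $s$. Thus (a) is sharp up to its constant.

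To prove (a), we show that a segment joining two stable plants with opposite phases contains many unstable plants. Localization then confines most of the phases to an interval of length $\pi$. Let $\mathbf D$ be the open unit disc.

LEMMA 3.2. *Let $F_0,F_1$ be analytic and zero-free in $\mathbf D$, with $F_0(0)=F_1(0)=1$. Suppose that their continuous arguments, both zero at the origin, differ by at least $\pi$ at $z_0\in\mathbf D$. Let $E$ be the set of $\lambda\in(0,1)$ for which $(1-\lambda)F_0+\lambda F_1$ has a zero in $\mathbf D$. Then*

$$\frac1\pi\int_E\frac{d\lambda}{\sqrt{\lambda(1-\lambda)}}\ \ge\ \frac{1-|z_0|}{1+|z_0|}.$$

*Proof.* Let $\zeta=(F_1/F_0)^{1/2}$, with $\zeta(0)=1$. Its continuous argument has modulus at least $\pi/2$ at $z_0$. So $\zeta(z_1)$ is purely imaginary for some $|z_1|\le|z_0|$.

Let $Z$ be the set of real $s$ such that neither $is$ nor $-is$ belongs to the open set $\zeta(\mathbf D)$. It is closed and contains $0$. A number $s\ne0$ lies outside $Z$ exactly when $F_1/F_0$ takes the value $-s^2$, that is, when $1/(1+s^2)\in E$.

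As in the classical computation of the analytic capacity of subsets of a line [15], put

$$h(\xi)=\frac1\pi\int_Z\operatorname{Re}\frac1{\xi-is}\,ds,\qquad\xi\in\mathbf C\setminus iZ .$$

This function is harmonic, satisfies $|h|\le1$, and vanishes at the purely imaginary points of its domain. Hence $1-h\circ\zeta$ is a nonnegative harmonic function on $\mathbf D$ which equals $1$ at $z_1$. Its value at the origin is

$$\frac1\pi\int_{\mathbf R\setminus Z}\frac{ds}{1+s^2}=\frac1\pi\int_E\frac{d\lambda}{\sqrt{\lambda(1-\lambda)}} .$$

Harnack's inequality gives the result. □

For the next lemma, fix $z_0\in\mathbf D$ and put $w=(1-|z_0|)/(1+|z_0|)$. Let $U$ be the set of $v$ for which $\chi_v$ has a zero in $\mathbf D$. It is open by Rouché's theorem. On its complement, $\varphi_v(z_0)=\operatorname{Im}\int_0^{z_0}\chi_v'/\chi_v$ is continuous in $v$. Therefore, for each real $\alpha$, the sets

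$$A_-(\alpha)=\{v\notin U:\varphi_v(z_0)\le\alpha\},\qquad A_+(\alpha)=\{v\notin U:\varphi_v(z_0)\ge\alpha+\pi\}$$

are closed and disjoint.

LEMMA 3.3. *For every real $\alpha$,*

$$\min\{\operatorname{Prob}A_-(\alpha),\ \operatorname{Prob}A_+(\alpha)\}\le\frac{7.5}{w}\operatorname{Prob}U .$$

*Proof.* Suppose not, and write $A_\pm=A_\pm(\alpha)$. The functions $\mathbf 1_{A_\pm}-(7.5/w)\mathbf 1_U$ are upper semicontinuous and have positive means. By (F4), there is a point mass or a log-affine measure $\nu$ on a segment such that

$$t\doteq\min\{\nu(A_-),\nu(A_+)\}>\frac{7.5}{w}\,\nu(U). \tag{3.1}$$

Since $A_\pm$ are disjoint, $\nu$ is not a point mass. Identify the segment with a real interval, and let $\psi$ and $\Psi$ be the density and the distribution function of $\nu$. The interval

$$I=\{s:\ t/4\le\Psi(s)\le1-t/4\}$$

satisfies $\nu(A_\pm\cap I)\ge t/2$.

For $s,\lambda\in I$ we claim that

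$$\psi(s)\,|\lambda-s|\ge(\log2)\min\{|\Psi(\lambda)-\Psi(s)|,\ t/4\}. \tag{3.2}$$

If $\lambda>s$, concavity of $\log\Psi$ gives $\psi(s)(\lambda-s)\ge\Psi(s)\log(\Psi(\lambda)/\Psi(s))$. Then (3.2) follows from $\log(1+u)\ge(\log2)\min\{u,1\}$ for $u\ge0$. If $\lambda<s$, use $1-\Psi$ in place of $\Psi$.

Let $\lambda_-$ and $\lambda_+$ be independent, with the law of $\nu$ conditioned on $A_-\cap I$ and on $A_+\cap I$, respectively. Each of $\Psi(\lambda_\pm)$ has a density bounded by $2/t$. Among such densities, the mean of $\min\{|\cdot-\Psi(s)|,t/4\}^{-1/2}$ is largest when all the mass lies within $t/4$ of $\Psi(s)$. So (3.2) gives, for $s\in I$,

$$\mathrm E|\lambda_\pm-s|^{-1/2}\le\sqrt{\frac{\psi(s)}{\log2}}\cdot\frac2t\int_{-t/4}^{t/4}|u|^{-1/2}du=4\sqrt{\frac{\psi(s)}{t\log2}} .$$

The segment between $\lambda_-$ and $\lambda_+$ lies in $I$, and Lemma 3.2 applies to its endpoints. Hence

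$$w\le\frac1\pi\int_{U\cap I}\frac{ds}{\sqrt{|s-\lambda_-|\,|s-\lambda_+|}} .$$

Taking expectations and using independence, we obtain $w\le16\,\nu(U)/(\pi t\log2)$. Since $16/(\pi\log2)<7.5$, this contradicts (3.1). □

*Proof of Theorem 3.1(a).* Rescale so that $\rho=1$. Let $\tau=\operatorname{depth}(v_0)$; we may assume that $\tau>\varepsilon$. For each real $\alpha$, the set

$$\{v:\operatorname{Im}(e^{-i\alpha}\chi_v(z_0))\le0\}$$

contains $v_0$ and is a closed half-space or the whole space. Its probability is thus at least $\tau$. It is contained in $U\cup A_-(\alpha)\cup A_+(\alpha)$, so

$$\operatorname{Prob}A_-(\alpha)+\operatorname{Prob}A_+(\alpha)\ge\tau-\varepsilon .$$

The two sets $\{\alpha:\operatorname{Prob}A_\pm(\alpha)\ge(\tau-\varepsilon)/2\}$ therefore cover $\mathbf R$. They are closed, by monotonicity and one-sided continuity. Neither is all of $\mathbf R$, because $\operatorname{Prob}A_\pm(\alpha)\to0$ as $\alpha\to\pm\infty$. Since $\mathbf R$ is connected, they have a common point. At that point Lemma 3.3 gives $(\tau-\varepsilon)/2\le7.5\varepsilon/w$. As $w\le1$, we conclude that $\tau\le16\varepsilon/w$. □

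Part (b) rests on two lemmas that are used again in section 4. In both, $0<\eta\le1$.

LEMMA 3.4. *Let $0<t\le1/(16e)$, and suppose that $\chi_v$ has no zero in $|z|\le e^{3\eta}$ for any $v\in K_t$. Let $m$ be given by Lemma 2.2 and put $F_v=\chi_v/m$. Then*

$$\operatorname{Re}F_v(z)\ge\eta/3\quad(v\in K_t,\ |z|\le R),\qquad \mathrm E\|F_v\|^2\le(10/\eta)^2 .$$

*Proof.* For $v\in K_t$, the function $F_v$ has positive real part in $|z|\le e^{3\eta}$ and $F_v(0)=1$. By the Herglotz formula, on $|z|\le R$,

$$\operatorname{Re}F_v\ge\tanh(\eta/2)\ge\eta/3,\qquad |F_v|\le\coth(\eta/2)\le2.2/\eta .$$

Fix $z$ with $|z|=R$, and apply Lemma 2.1 to the four functions $2.2/\eta\pm\operatorname{Re}F_v(z)$ and $2.2/\eta\pm\operatorname{Im}F_v(z)$. We get $\operatorname{Prob}\{|F_v(z)|>2.2\sqrt2/\eta\}\le4et\le1/4$. By (2.1), $\mathrm E|F_v(z)|^2\le100/\eta^2$. Now average over the circle. □

LEMMA 3.5. *Let $F$ be analytic in $|z|<R$, with real coefficients, $F(0)=1$, and $e^{-\eta N}\|F\|\le\eta^2/40$. If $\operatorname{Re}F(z_j)\ge0$ for $j=0,\dots,N$, then $\operatorname{Re}F>0$ on $|z|\le1$.*

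*Proof.* Put $u=e^{-\eta}$ and $\omega=e^{i\pi/N}$, and write $F(e^\eta\xi)=\sum_k d_k\xi^k$. Then $|d_k|\le\|F\|u^k$ and $\|F\|\ge1$. So both $T\doteq\sum_{k\ge N}|d_k|$ and $u^N/(1-u)$ are at most $\eta/20$.

By conjugate symmetry, all $2N$ numbers $f_j=\operatorname{Re}F(e^\eta\omega^j)$ are nonnegative. Define

$$H(\xi)=\frac1{2N}\sum_{j=0}^{2N-1}f_j\,\frac{\omega^j+\xi}{\omega^j-\xi}=\sum_{l\ge0}h_l\xi^l .$$

Nonnegativity of the $f_j$ gives $|h_l|\le2h_0$, and $\operatorname{Re}H(\xi)\ge h_0\tanh(\eta/2)\ge h_0\eta/3$ for $|\xi|\le u$.

For $0\le l<N$, discrete orthogonality shows that $h_l$ is the sum of the $d_k$ over those $k\ge0$ with $k\equiv l$ or $k\equiv-l$ modulo $2N$. Hence $\sum_{l<N}|h_l-d_l|\le T$, and in particular $h_0\ge19/20$. For $|\xi|\le u$ it follows that

$$\operatorname{Re}F(e^\eta\xi)\ge\frac{h_0\eta}3-2T-\frac{2h_0u^N}{1-u}\ge\frac{7h_0\eta}{30}-\frac\eta{10}>0 .\qquad\square$$

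*Proof of Theorem 3.1(b).* Rescale so that $\rho=e^{3\eta}$. Put $N=N(\eta,t)$ and take $F_v$ from Lemma 3.4. By Lemma 2.1, each inequality $\operatorname{Re}F_v(z_j)\ge0$ fails with probability at most $et$. By (2.2), the bound $\|F_v\|\le40\eta^{-1}\log(1/t)$ fails with probability at most $t$. If none of these fails, then (2.4) and Lemma 3.5 show that $\chi_v$ has no zero in $|z|\le1$. The risk is thus at most $(N+1)et+t$. □

## 4. A PCLP for the risk of instability

We now turn Theorem 3.1 into a design procedure. In this section we assume that the transfer function $b/a$ is not almost surely equal to a fixed rational function.

The excluded case is trivial. There $a=g_va^0$ and $b=g_vb^0$, with $a^0,b^0$ fixed and coprime and $a^0(0)=1$. The factor $g_v$ divides $\chi_v$ for every controller. So a solution of $a^0p+b^0q=1$ of order at most $n$ is optimal at every radius.

**4.1. A family of controllers.** Fix $0<\eta\le1$. On $|z|=R$, consider the $2\times2$ trigonometric polynomial

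$$M(z)=\mathrm E\,[V_v(z)^*V_v(z)] .$$

If $(\tilde a,\tilde b)$ is an independent copy of $(a,b)$, then $\det M=\frac12\mathrm E|a\tilde b-\tilde ab|^2$. So $M$ is positive definite except at finitely many points.

By the matrix Fejér–Riesz theorem [16], $M=W^*W$ on $|z|=R$, where $W$ is a matrix polynomial of degree at most $n$ with $\det W\ne0$ in $|z|<R$. The factor is unique once $W(0)$ is taken positive definite. Since $M(\bar z)=\overline{M(z)}$, this factor has real coefficients. It depends only on the first two moments of $v$.

Define the rational row vector $\Theta_v=V_vW^{-1}$, which is affine in $v$. On $|z|=R$ we have $\mathrm E[\Theta_v^*\Theta_v]=I$, away from finitely many points. Since $v$ has a density on $\mathcal A$, this bounds $\Theta_v$ on the circle for every $v\in\mathcal A$. So $\Theta_v$ has no poles in $|z|\le R$, and

$$\mathrm E\|\Theta_v\|^2=2,\qquad \mathrm E\|\Theta_vy\|^2=\|y\|^2 \tag{4.1}$$

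for every column $y$ analytic in a neighborhood of $|z|\le R$.

With a column $y=\sum_{k=0}^Ny_k(z/R)^k$, $y_k\in\mathbf R^2$, we associate

$$x[y]\doteq\frac{\operatorname{adj}W(z)\,y(z)}{\det W(0)},\qquad\text{so that}\qquad V_v\,x[y]=\frac{\det W(z)}{\det W(0)}\,\Theta_vy . \tag{4.2}$$

The number $\Theta_v(0)y_0=[1\ \ 0]\,W(0)^{-1}y_0$ does not depend on $v$. When it equals $1$, the pair $x[y]$ is a controller of order at most $n+N$. Its closed loop zeros in $|z|<R$ are those of $\Theta_vy$.

**4.2. The program.**

DEFINITION 4.1. *Let $0<\eta\le1$, $0<\varepsilon\le\eta/1600$, $N=N(\eta,\varepsilon)$, and $\beta=100\varepsilon/\eta$. The program $\mathrm{PCLP}(\eta,\varepsilon)$ asks for $y_0,\dots,y_N\in\mathbf R^2$ such that*

$$[1\ \ 0]\,W(0)^{-1}y_0=1,\qquad |y_k|_\infty\le10/\eta,\quad k=0,\dots,N,$$

$$\operatorname{Prob}\{\operatorname{Re}(\Theta_v(z_j)\,y(z_j))\ge0\}\ge1-\beta,\qquad j=0,\dots,N .$$

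It has $2N+2$ variables and $N+1$ individual probabilistic constraints, whatever the order of the plant.

THEOREM 4.2. *Let $v$ be log-concave, with a nondeterministic transfer function, and let $\eta,\varepsilon,N$ be as in Definition 4.1.*

(a) *If some controller $x$, of any order, satisfies $\operatorname{Risk}(x,e^{4\eta})\le\varepsilon$, then $\mathrm{PCLP}(\eta,\varepsilon)$ is feasible.*

(b) *For every feasible point $y$, the controller $x[y]$ has order at most $n+N$, and*

$$\operatorname{Risk}(x[y],1)\le\frac{101(N+1)}{\eta}\,\varepsilon\le\frac{C\varepsilon}{\eta^2}\log\frac{\log(1/\varepsilon)}{\eta}.$$

*Proof.* (a) Put $t=\beta/e$. Then $t\le1/(16e)$ and $t>36\varepsilon/\eta>16\varepsilon\coth(\eta/2)$. By Theorem 3.1(a), $\chi_v$ has no zero in $|z|\le e^{3\eta}$ for any $v\in K_t$.

Take $m$ and $F_v$ from Lemma 3.4 and set $y=Wx/m$. Then $\Theta_vy=F_v$, and $\|y\|\le10/\eta$ by (4.1). So $y^{(N)}$ satisfies the deterministic constraints.

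By (4.1) and (2.2), the closed convex set $\{v\in\mathcal A:\|\Theta_v\|\le6\log(1/\varepsilon)\}$ has probability at least $1-\varepsilon$. A point outside it lies in a closed half-space disjoint from it, and so has depth at most $\varepsilon<t$. This set therefore contains $K_t$. For $v\in K_t$, (2.3) and (2.4) now give

$$|\Theta_v(z_j)\,(y-y^{(N)})(z_j)|\le\frac2\eta\cdot6\log(1/\varepsilon)\cdot\frac{10}\eta\,e^{-\eta N}\le\frac\eta{20}.$$

Since $\operatorname{Re}F_v(z_j)\ge\eta/3$, the affine function $\operatorname{Re}(\Theta_v(z_j)y^{(N)}(z_j))$ is positive on $K_t$. By Lemma 2.1 it is negative with probability at most $et=\beta$. Thus $y^{(N)}$ is feasible.

(b) A feasible point has $\|y\|\le(10/\eta)\sqrt{2(N+1)}$. By (4.1) and (2.2), with probability at least $1-\varepsilon$,

$$\|\Theta_vy\|\le\frac{60}\eta\sqrt{N+1}\,\log(1/\varepsilon).$$

In that case $e^{-\eta N}\|\Theta_vy\|\le\eta^2/40$ by (2.4). The $N+1$ grid inequalities hold simultaneously with probability at least $1-(N+1)\beta$. On the intersection of these two events, Lemma 3.5 and (4.2) show that the closed loop has no zero in $|z|\le1$. The risk is at most $(N+1)\beta+\varepsilon$. □

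**4.3. Convexity.** Suppose that $v$ is symmetric about a nominal plant. Since $\beta<1/2$, each probabilistic constraint is equivalent to a convex dual norm inequality [1, section 4.1]. For Gaussian and other elliptical log-concave distributions, the program is a second order cone program [1, section 4.2].

Without symmetry, replace the $j$th probabilistic constraint by the requirement that the average of $\operatorname{Re}(\Theta_v(z_j)y(z_j))$ over its lower tail of probability $\beta$ be nonnegative. This conditional value-at-risk constraint is convex in $y$ for every distribution [17]. It implies the original constraint, so (b) still holds. Lemma 2.1 provides exactly this stronger property, so (a) also still holds.

## 5. Application to controller complexity

We now address the question, raised in [1, section 6], of how much complexity is saved by accepting risk.

**5.1. The order needed for nearly optimal risk.** If convexity of the search is not required, the family (4.2) matches any controller up to an additive error in the risk.

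THEOREM 5.1. *Let $v$ be log-concave, $0<\eta\le1$, and $0<\delta\le1/2$. For every controller $x$ there is a controller $x'$ of order at most $n+C\eta^{-1}\log(1/(\eta\delta))$ such that*

$$\operatorname{Risk}(x',1)\le\operatorname{Risk}(x,e^{2\eta})+\delta .$$

*Proof.* Deterministic transfer functions were treated at the start of section 4. Let $S$ be the set of $v$ for which $\chi_v$ has no zero in $|z|\le R$. We may assume that $\operatorname{Prob}S>\delta$, since otherwise any $x'$ will do.

The function $\sigma(z)=(\mathrm E|\chi_v(z)|^2)^{1/2}$ is positive, real analytic, and invariant under conjugation on $|z|=R$. Let $m$ be the outer function with $|m|=\sigma$ on this circle and $m(0)>0$. It has real coefficients, and it is analytic and zero-free in a neighborhood of $|z|\le R$. Put $F_v=\chi_v/m$ and $y=Wx/m$. Then $F_v=\Theta_vy$ and $\mathrm E|F_v|^2=1$ on the circle, so $\|y\|=1$.

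For $v\in S$, the function $|F_v|^{-1/2}$ is subharmonic. Its maximum over $|z|\le1$ is thus at most $\coth\eta\le2/\eta$ times its mean over $|z|=R$. By (F3),

$$\mathrm E\Big[\mathbf 1_S\max_{|z|\le1}|F_v(z)|^{-1/2}\Big]\le2c_0/\eta .$$

Apply Markov's inequality to this bound and to (4.1). With probability at least $\operatorname{Prob}S-\delta$, we have both

$$\min_{|z|\le1}|F_v(z)|\ge\Big(\frac{\eta\delta}{4c_0}\Big)^2\qquad\text{and}\qquad\|\Theta_v\|\le\frac2{\sqrt\delta}.$$

On this event, (2.3) gives $|F_v-\Theta_vy^{(N)}|\le4\eta^{-1}\delta^{-1/2}e^{-\eta N}$ on $|z|\le1$. For some $N\le C\eta^{-1}\log(1/(\eta\delta))$, this is smaller than the lower bound on $|F_v|$. Then $\Theta_vy^{(N)}$ has no zero in $|z|\le1$. In particular, its deterministic value at $0$ is nonzero. Dividing $x[y^{(N)}]$ by this value gives $x'$. □

**5.2. Removing the loss in the decay rate.** Let $T_h$ multiply the coefficients $a_k$ and $b_k$ by $e^{kh}$. Suppose that, for some $\Lambda\ge1$,

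$$\operatorname{Prob}\{T_hv\in B\}\le\operatorname{Prob}\{v\in B\}+\Lambda h\qquad\text{for all }h>0\text{ and all Borel sets }B. \tag{5.1}$$

For example, let $v$ be uniform on a convex set $Q\subset\mathbf R^{2n}$ which contains a ball of radius $r_1$ and lies in the ball of radius $r_2$ about the origin. Then (5.1) holds with $\Lambda=4n^2r_2/r_1$.

To see this, note that $\det T_h\ge1$, so it suffices to bound $\operatorname{Prob}\{T_hv\notin Q\}$. We may assume that $\Lambda h<1$. Then $T_h$ moves points of $Q$ by at most $\kappa r_1$, where $\kappa=2nhr_2/r_1<1$. If $v_0$ is the center of the inner ball, $T_h$ therefore maps $(1-\kappa)Q+\kappa v_0$ into $Q$. The rest of $Q$ has probability at most $2n\kappa=\Lambda h$.

COROLLARY 5.2. *Let $v$ be log-concave and satisfy* (5.1).

(a) *For $0<\delta\le1/2$ and every controller $x$, there is a controller $x'$ of order at most $n+C(\Lambda/\delta)\log(\Lambda/\delta)$ with $\operatorname{Risk}(x',1)\le\operatorname{Risk}(x,1)+\delta$.*

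(b) *Suppose that the transfer function is nondeterministic and that some controller has $\operatorname{Risk}(x,1)\le\varepsilon$, where $0<\Lambda\varepsilon^2\le1600^{-3}$. Then the program of section 4, after rescaling, yields a controller with risk of instability at most $C\Lambda^{2/3}\varepsilon^{1/3}\log(\Lambda/\varepsilon)$.*

*Proof.* Put $x_h(z)=x(e^{-h}z)$. Since $V_v(e^hz)\,x_h(e^hz)=V_{T_hv}(z)\,x(z)$, condition (5.1) gives

$$\operatorname{Risk}(x_h,\rho e^h)\le\operatorname{Risk}(x,\rho)+\Lambda h. \tag{5.2}$$

For (a), take $\eta=\delta/(4\Lambda)$ and apply Theorem 5.1 to $x_{2\eta}$, with error $\delta/2$.

For (b), take $\eta=(\varepsilon/\Lambda)^{1/3}$, so that $\varepsilon\le\eta/1600$. Apply Theorem 4.2 with all radii multiplied by $e^{-4\eta}$. Then apply (5.2) to the resulting controller, with $h=4\eta$. The final risk is at most $C\varepsilon\eta^{-2}\log(\eta^{-1}\log\varepsilon^{-1})+4\Lambda\eta$, which gives the stated bound. □

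**5.3. An example: zero risk requires unbounded order.** We now show that the tolerance $\delta$ is what makes Corollary 5.2(a) possible.

THEOREM 5.3. *Let $n=1$. For every $k\ge4$ there is an open convex set $Q_k\subset\mathbf R^2$ such that, for $v$ uniform on $Q_k$, the least order of a controller with $\operatorname{Risk}(x,1)=0$ is $k$. All the sets $Q_k$ contain one fixed disc and are contained in another.*

For these families, Corollary 5.2(a) gives risk $\delta$ with order $C\delta^{-1}\log(1/\delta)$, uniformly in $k$. So the ratio between the robust order and the risk-adjusted order is unbounded already for two uncertain parameters.

*Proof.* Let $c(z)=\sum_jc_jz^j=z+z^3/20+\kappa z^k$, where $\kappa>0$ is small. For plants with $b_1>0$, use the coordinates $(\xi,\gamma)=(a_1/b_1,\,1/b_1)$. With the controller $[1\ \ c]^T$,

$$\gamma\,\chi_v(z)=\gamma+\xi z+zc(z).$$

Let $U_j$ be the Chebyshev polynomials of the second kind, and define

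$$\xi(s)=-\sum_jc_jU_j(s),\qquad\gamma(s)=\sum_jc_jU_{j-1}(s),\qquad-1\le s\le1 .$$

Then

$$\gamma(\cos\theta)+\xi(\cos\theta)\,e^{i\theta}+e^{i\theta}c(e^{i\theta})=0, \tag{5.3}$$

as one checks by dividing by $e^{i\theta}$ and separating real and imaginary parts. For nonreal $e^{i\theta}$, no other real pair $(\xi,\gamma)$ satisfies this equation.

When $\kappa=0$, we have

$$\xi(s)=-\frac{9s+2s^3}5,\qquad\gamma(s)=\frac{19+4s^2}{20},\qquad\frac{d\gamma}{d\xi}=-\frac{2s}{9+6s^2}.$$

Hence, for sufficiently small $\kappa>0$, the curve is the graph of a function $g$ on an interval $[\xi_-,\xi_+]$, where

$$(-2,2)\subset[\xi_-,\xi_+]\subset(-3,3),\qquad\tfrac12<g<\tfrac32,\qquad|g'|<1,\qquad g''>0 .$$

Let $Q_k$ be the set of plants with $\xi_-<\xi<\xi_+$ and $g(\xi)<\gamma<2$. It is convex, because the map $(\xi,\gamma)\mapsto(\xi/\gamma,1/\gamma)$ preserves convexity in $\gamma>0$. It lies between the images of the rectangles $(-2,2)\times(\frac32,2)$ and $(-3,3)\times(\frac12,2)$. This gives the two discs.

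*The controller $[1\ \ c]^T$ has zero risk.* Let $\xi_-<\xi<\xi_+$ and $\gamma>g(\xi)$. The polynomial $\gamma+\xi z+zc(z)$ has no nonreal zero on the unit circle. By (5.3), its values at $z=1$ and $z=-1$ are

$$\gamma-g(\xi_-)+(\xi-\xi_-)\qquad\text{and}\qquad\gamma-g(\xi_+)+(\xi_+-\xi).$$

Both are positive, since $|g'|<1$. So the number of zeros in the closed unit disc does not change as $\gamma$ increases to infinity, and it must be $0$.

*No controller of lower order has zero risk.* Let $[p\ \ q]^T$ have zero risk, and let $\chi_v$ now denote its characteristic function. The plants for which $\chi_v$ has a zero in $\mathbf D$ form an open set of probability zero. This set therefore misses the closure $\overline{Q}_k$.

For $1/2<r<1$, Lemma 2.2 gives $m_r$ with $\operatorname{Re}(\chi_v/m_r)>0$ on $|z|\le r$ for all $v\in\overline Q_k$. Put

$$P_r=p/m_r,\qquad D_r=z(q-cp)/m_r .$$

By Carathéodory's inequality, the $j$th Taylor coefficient of $\chi_v/m_r$ has modulus at most $2r^{-j}$. The function $P_r$ is a fixed affine combination of three such functions, because $v=0$ is an affine combination of three points of $Q_k$. By Parseval's identity, the mean of $|P_r|$ over $|z|=r^2$ is $O((1-r)^{-1/2})$ as $r\to1$.

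At $z=r^2e^{i\theta}$, use the plant in $\overline Q_k$ with $(\xi,\gamma)=(\xi(\cos\theta),\gamma(\cos\theta))$. This gives

$$0<\operatorname{Re}\frac{\gamma\chi_v(z)}{m_r(z)}=\operatorname{Re}D_r(z)+\operatorname{Re}\big[(\gamma+\xi z+zc(z))P_r(z)\big].$$

By (5.3), the factor multiplying $P_r$ is $O(1-r)$, uniformly in $\theta$. So the negative part of $\operatorname{Re}D_r$ has mean $O(\sqrt{1-r})$ on this circle. Since $D_r(0)=0$, the same holds for $|\operatorname{Re}D_r|$. Every Taylor coefficient of $D_r$ therefore tends to $0$ as $r\to1$.

If $q\ne cp$, however, the lowest nonzero coefficient of $D_r$ does not depend on $r$, because $m_r(0)=1$. Hence $q=cp$, and the order is at least $k$. □

## 6. Conclusions and further research

For strictly proper scalar plants with log-concave coefficients, the risk of instability and worst-case stability on a floating body bound each other, up to a small loss in the decay rate. As a result, one convex program of dimension-free size approximates the best risk over controllers of all orders, in the sense of Theorem 4.2. Accepting a positive risk can also reduce the required order by an unbounded factor.

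Three questions remain open. First, Theorem 3.1(a) is sharp up to its constant, but we do not know whether the factor $\eta^{-2}$ in Theorem 4.2 or the exponent $1/3$ in Corollary 5.2(b) can be improved. Second, we do not know how the order in Corollary 5.2(a) must depend on $\Lambda$. Third, for multivariable plants the characteristic function is no longer affine in the plant coefficients, and the segment argument of Lemma 3.2 does not apply.
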